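\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Kinf}{\mathcal{K}_\infty}

\begin{document}

\title{On smooth Lyapunov functions for incremental integral input/output-to-state stability and the sharpness of the Osgood condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a smooth converse Lyapunov theorem for time-discounted incremental integral input/output-to-state stability (i-iIOSS) of forward complete continuous-time systems. The input sets may be unbounded. We require that, near finite-time reachable sets and uniformly in the inputs, the dynamics satisfy an Osgood condition and the output map is uniformly continuous in the state. The Lyapunov function is of class $C^\infty$ and retains the decay rate and the input gain of the given i-iIOSS estimate, as well as its output gain up to an arbitrarily small dilation. The Osgood condition is sharp: for every concave modulus that violates it, some i-iIOSS system with this modulus and a linear output has no continuous Lyapunov function. Under a global version of our assumptions, we also show that i-iIOSS is equivalent to the classical $L^\infty$ notion of incremental IOSS if the vector field is bounded or the state enters the output through a constant matrix, and that this equivalence fails in general.
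\end{abstract}

\begin{IEEEkeywords}
Converse Lyapunov theorems, incremental stability, nonlinear detectability, Osgood condition.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Incremental input/output-to-state stability (i-IOSS) goes back to Sontag and Wang~\cite{SW97}, who formulated it with $L^\infty$ norms and identified it as a necessary condition for robust observers. Schiller and M\"uller~\cite{SM23} introduced a time-discounted integral variant, called i-iIOSS. Its Lyapunov characterization underlies the analysis of continuous-time moving horizon estimation in~\cite{SM24}, where the decay rate and the bounds of the Lyapunov function determine the required horizon length.

Smooth converse Lyapunov theorems are classical for robust asymptotic stability~\cite{LSW96} and for IOSS~\cite{KSW01} when the time-varying parameters range over a compact set. Without compactness they can fail~\cite[Sec.~8]{LSW96}, and the corresponding results for incremental stability in~\cite{A02,A09} provide continuous functions and integral dissipation inequalities. Discrete-time i-IOSS is treated in~\cite{KM20,ART21}. More recent converse theorems address exact convergence rates of autonomous systems~\cite{JP26} and non-incremental output-to-state stability in infinite dimensions~\cite{CMW26}. For input-affine systems, $L^2$-gain storage functions can be smoothed away from the origin with an arbitrarily small loss in the gain~\cite{RS00}. There, large inputs are penalized by the supply rate, whereas an incremental supply rate only sees the difference of two inputs.

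To our knowledge, the best converse result for i-iIOSS is still~\cite[Th.~1]{SM23}. It assumes a single global Osgood modulus~\cite{O98} for the dynamics, jointly in the state and the inputs, which excludes every nonaffine polynomial system on $\R^n$. The Lyapunov function constructed there is continuous, has half the decay rate of the i-iIOSS estimate, and has at least twice its input gain.

Our main contribution improves this theorem in its hypotheses and in its conclusion (Section~\ref{sec:conv}). For forward complete systems, we need moduli of continuity only in the state and only near finite-time reachable sets, uniformly in the inputs (Section~\ref{sec:setup}). We obtain a $C^\infty$ Lyapunov function with a pointwise dissipation inequality, also for unbounded input sets. The decay rate, the input gain, and the upper bound are preserved exactly. The loss in the output gain, and in the lower bound away from zero, is arbitrarily small. We also prove that, among concave moduli, the Osgood condition is exactly the threshold for the converse theorem, even if one only asks for a continuous function. The construction starts from an available storage~\cite{W72}, as in~\cite{ART21,SM23}, and uses inf-convolution and mollification, cf.~\cite{CLSS97,LSW96,RS00}. Its main new step glues the local approximations although the velocities are unbounded (cf.~Remark~\ref{rem:glue}).

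Our second contribution concerns a question left open in~\cite[Rem.~2]{SM23}, namely whether i-IOSS implies i-iIOSS (Section~\ref{sec:detect}). Under the assumptions of~\cite{SM23}, the answer is positive if the vector field is bounded or the state enters the output through a constant matrix, and negative in general. For these two classes, we thus obtain a smooth Lyapunov characterization of the original notion from~\cite{SW97}.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $B(p,r)$ for closed balls, and $\|\cdot\|_{0:t}$ for the essential supremum norm on $[0,t]$. The classes $\Kinf$ and $\mathcal{KL}$ of continuous comparison functions are the usual ones. A \emph{modulus} is a continuous non-decreasing function $\kappa:\R_{\ge0}\to\R_{\ge0}$ that vanishes exactly at $0$. It is \emph{Osgood} if $\int_0^1ds/\kappa(s)=\infty$.

\section{Setup and Preliminaries}
\label{sec:setup}

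The systems under study are
\begin{equation}\label{eq:sys}
\dot x=f(x,u,d),\qquad y=h(x,u,d),
\end{equation}
where $x\in\X\subseteq\R^n$ and $f,h$ are Borel measurable. The inputs $u,d$ are measurable, locally essentially bounded signals with values in subsets $\mathcal U,\mathcal D$ of Euclidean spaces. The nonempty sets $\X,\mathcal U,\mathcal D$ are arbitrary. Throughout, the system is forward complete: each $\chi\in\X$ and each pair of inputs generate a unique solution $x(t,\chi,u,d)\in\X$, $t\ge0$. Let
\[
\mathcal R(R):=\{x(t,\chi,u,d):\ t\in[0,R],\ \chi\in\X,\ |\chi|\le R,\ u,d\text{ arbitrary}\}.
\]

\begin{assumption}\label{ass:main}
For each $R>0$, there exist $r>0$, an Osgood modulus $\kappa_1$, and a modulus $\kappa_2$ such that
\begin{equation}\label{eq:mod}
|f(x,u,d)-f(x',u,d)|\le\kappa_1(|x-x'|),\qquad
|h(x,u,d)-h(x',u,d)|\le\kappa_2(|x-x'|)
\end{equation}
for all $\xi\in\mathcal R(R)$, $x,x'\in\X\cap B(\xi,r)$, $u\in\mathcal U$, and $d\in\mathcal D$.
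\end{assumption}

Assumptions~1 and~2 of~\cite{SM23} give~\eqref{eq:mod} on all of $\X$ and hence imply Assumption~\ref{ass:main}. The latter also holds for every forward complete system on $\R^n$ with compact $\mathcal U,\mathcal D$, locally Lipschitz $f$, and continuous $h$, because $\mathcal R(R)$ is then bounded~\cite[Prop.~5.1]{LSW96}. It further covers systems in neither class, such as $\dot x_1=-x_1^3$, $\dot x_2=x_1\sin x_2+u^2$, $y=x_2$ with $\mathcal U=\R$.

We repeatedly use Bihari's inequality~\cite{B56}: if $\kappa$ is a modulus, $\delta>0$, and a continuous $v\ge0$ satisfies $v(t)\le\delta+\int_0^t\kappa(v(\tau))d\tau$ on $[0,T]$, then $\int_\delta^{v(t)}ds/\kappa(s)\le t$. If $\kappa$ is Osgood, it follows that $\max v\to0$ as $\delta\to0$, uniformly over all such $v$. If $\int_1^\infty ds/\kappa(s)=\infty$, then $\max v$ is bounded in terms of $\delta$ and $T$.

A \emph{pair of trajectories} consists of $x_i(t)=x(t,\chi_i,u_i,d)$, $i=1,2$, with a common $d$ and outputs $y_i$. The subscript $\Delta$ denotes differences, e.g., $x_\Delta=x_1-x_2$. The following two notions are from~\cite{SM23}; excluding $\lambda=0$ is no restriction, since $\lambda$ may always be increased.

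\begin{definition}[i-iIOSS]
System~\eqref{eq:sys} is i-iIOSS if, for some $\alpha,\alpha_x,\alpha_u,\alpha_y\in\Kinf$ and $\lambda\in(0,1)$, every pair of trajectories obeys
\begin{equation}\label{eq:iioss}
\alpha(|x_\Delta(t)|)\le\lambda^t\alpha_x(|\chi_\Delta|)+\int_0^t\lambda^{t-\tau}\big(\alpha_u(|u_\Delta(\tau)|)+\alpha_y(|y_\Delta(\tau)|)\big)d\tau,\qquad t\ge0.
\end{equation}
\end{definition}

\begin{definition}[i-iIOSS Lyapunov function]
A continuous $U:\X\times\X\to\R_{\ge0}$ is an i-iIOSS Lyapunov function if, for some $\alpha_1,\alpha_2,\sigma_u,\sigma_y\in\Kinf$ and $\lambda\in(0,1)$, every pair of trajectories obeys
\begin{subequations}\label{eq:lyap}
\begin{gather}
\alpha_1(|\chi_\Delta|)\le U(\chi_1,\chi_2)\le\alpha_2(|\chi_\Delta|),\label{eq:lyap1}\\
U(x_1(t),x_2(t))\le\lambda^tU(\chi_1,\chi_2)+\int_0^t\lambda^{t-\tau}\big(\sigma_u(|u_\Delta(\tau)|)+\sigma_y(|y_\Delta(\tau)|)\big)d\tau,\qquad t\ge0.\label{eq:lyap2}
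\end{gather}
\end{subequations}
\end{definition}

We identify pairs of trajectories with trajectories of $\dot z=F(z,w)$, where
\[
z=(x_1,x_2)\in\Z:=\X\times\X,\qquad w=(u_1,u_2,d),\qquad F(z,w)=(f(x_1,u_1,d),f(x_2,u_2,d)).
\]
Set $H(z,w):=|h(x_1,u_1,d)-h(x_2,u_2,d)|$. For $U$ of class $C^1$, inequality~\eqref{eq:lyap2} follows by integration from
\begin{equation}\label{eq:point}
\nabla U(z)\cdot F(z,w)\le(\ln\lambda)\,U(z)+\sigma_u(|u_1-u_2|)+\sigma_y(H(z,w))\qquad\text{for all }z\in\Z\text{ and all }w.
\end{equation}

\section{Smooth converse Lyapunov theorem for i-iIOSS}
\label{sec:conv}

We first establish the converse theorem and then show that its hypothesis on $f$ is sharp.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, system~\eqref{eq:sys} is i-iIOSS if and only if it has an i-iIOSS Lyapunov function of class $C^\infty$. More precisely, let~\eqref{eq:iioss} hold and fix $\varepsilon\in(0,1)$ and $\nu>0$. If $\ln(1+\alpha_y)$ is uniformly continuous, $\nu=0$ is also allowed. Put
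\[
\alpha_2=\alpha_x,\qquad\sigma_u=\alpha_u,\qquad\sigma_y(s)=\alpha_y((1+\nu)s).
\]
\begin{enumerate}
\item[(a)] There exists $U\in C^\infty(\R^{2n})$ satisfying~\eqref{eq:lyap} and~\eqref{eq:point} with the $\lambda$ from~\eqref{eq:iioss} and with some $\alpha_1\in\Kinf$ such that $\alpha_1(s)\ge(1-\varepsilon)\alpha(s)$ for $s\ge\varepsilon$.
\item[(b)] For each $\lambda'\in(\lambda,1)$, there exists an i-iIOSS Lyapunov function with $\lambda'$ in place of $\lambda$ and with $\alpha_1=(1-\varepsilon)\alpha$ that, near each point with $x_1\ne x_2$, is the restriction of a $C^\infty$ function.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part I (Sufficiency):} Inserting~\eqref{eq:lyap1} on both sides of~\eqref{eq:lyap2} gives~\eqref{eq:iioss}.

\textit{Part II (Necessity, statement (a)):} Let $c:=-\ln\lambda$, $a(z):=\alpha(|x_1-x_2|)$, $b(z):=\alpha_x(|x_1-x_2|)$, and
\[
L_\theta(z,w):=\alpha_u(|u_1-u_2|)+\alpha_y\big((1+\theta\nu)H(z,w)\big),\qquad\theta\in[0,1].
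\]
Then $L_1$ is the desired supply rate, and~\eqref{eq:iioss} reads
\begin{equation}\label{eq:star}
e^{ct}a(z(t))\le b(z(0))+\int_0^te^{c\tau}L_0(z(\tau),w(\tau))\,d\tau.
\end{equation}
The core of the construction is the next claim, which we prove in Appendix~\ref{app:A}.

\begin{claim}\label{cl:block}
For all $\epsilon\in(0,1)$ and $\delta>0$, there exists a non-negative $U\in C^\infty(\R^{2n})$ such that, on $\Z$ and for all $w$,
\begin{equation}\label{eq:block}
(1-\epsilon)a-\delta\le U\le b,\qquad\nabla U\cdot F\le-cU+L_1.
\end{equation}
\end{claim}

Set $\delta:=\varepsilon\alpha(\varepsilon)/2$, and let $U_k$, $k\ge1$, be given by Claim~\ref{cl:block} for the parameters $(\varepsilon/2,\delta/k)$. For $k\ge2$, choose $\mu_k\in(0,2^{-k}]$ such that all derivatives of $\mu_kU_k$ of order $0,\dots,k$ are bounded by $2^{-k}$ on $B(0,k)$. Let $\mu_1:=1-\sum_{k\ge2}\mu_k$. Then $U:=\sum_k\mu_kU_k$ is smooth and may be differentiated term by term. It therefore satisfies~\eqref{eq:point}, and~\eqref{eq:lyap1} holds with
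\[
\alpha_1(s):=\sum_{k\ge1}\mu_k\max\{0,(1-\varepsilon/2)\alpha(s)-\delta/k\}.
\]
This function is of class $\Kinf$, and $\alpha_1(s)\ge(1-\varepsilon/2)\alpha(s)-\delta\ge(1-\varepsilon)\alpha(s)$ for $s\ge\varepsilon$.

\textit{Part III (Statement (b)):} Let $q:=\ln\lambda'/\ln\lambda\in(0,1)$ and $\mu:=(1-\varepsilon)^{1/4}$. For $k\ge0$, take $U_k$ from Claim~\ref{cl:block} with $\epsilon=1-\mu$ and $\delta=\mu(1-\mu)2^{-k}$, so that $U_k\ge\mu^2a$ wherever $a\ge2^{-k}$. Define $G_0:=U_0$ and, for $k\ge1$,
\[
G_k:=g_k(U_k),\qquad g_k(v):=v(1+v/\ell_k)^{q-1},\qquad\ell_k:=2^{1-k}\mu/(1-\mu).
\]
Since $0<g_k'\le1$ and $vg_k'(v)\ge qg_k(v)$ for $v\ge0$, we have on $\Z$
\begin{equation}\label{eq:Gk}
G_k\le b,\qquad\nabla G_k\cdot F\le-qcG_k+L_1,\qquad k\ge0.
\end{equation}
For $k\ge1$, also $G_k\le\ell_k^{1-q}b^q$, so $G_k\to0$ uniformly on bounded subsets of $\Z$. If $a\ge1$, then $G_0\ge\mu^2a$. If $2^{-k}\le a\le2^{1-k}$ with $k\ge1$, then $G_k\ge g_k(\mu^2a)\ge\mu^2a/(1+2^{1-k}/\ell_k)=\mu^3a$. Thus, $\max_kG_k\ge\mu^3a$.

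Choose $\phi\in C^\infty(\R)$ with $\phi=0$ on $(-\infty,1]$, $\phi'>0$ on $(1,\infty)$, and $\phi(1/\mu)=1$. For $z\in\Z$ with $x_1\ne x_2$, define $U(z)>0$ by
\[
\sum_{k\ge0}\phi\big(G_k(z)/U(z)\big)=1.
\]
As a function of $U(z)$, the sum is continuous and strictly decreasing where it is positive. It vanishes at $\max_kG_k(z)$ and is at least $1$ at $\mu\max_kG_k(z)$. Hence, the solution is unique and $\mu^4a\le U\le b$. Locally on $\Z$, only finitely many terms are nonzero, so the implicit function theorem gives the asserted smoothness, with
\[
\nabla U=\sum_k\omega_k\nabla G_k,\qquad\omega_k:=\frac{U\phi'(G_k/U)}{\sum_jG_j\phi'(G_j/U)}\ge0.
\]
We have $\sum_k\omega_kG_k=U$. Moreover, $\sum_k\omega_k\le1$, because $\omega_k>0$ requires $G_k>U$. Therefore,~\eqref{eq:Gk} yields $\nabla U\cdot F\le-qcU+L_1$.

Setting $U:=0$ on the diagonal gives a continuous function. Inequality~\eqref{eq:lyap2} is trivial if $x_\Delta(t)=0$. Otherwise, it follows by integrating from the last zero of $x_\Delta$ in $[0,t]$, or from $0$ if there is none.
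\end{proof}

\begin{remark}
The choice $\nu=0$ is allowed whenever $\alpha_y$ is a multiple of a power $s^p$, $p>0$. If all functions in~\eqref{eq:iioss} are quadratic, statement~(b) thus yields a quadratically bounded Lyapunov function as required in~\cite{SM24}. It has unchanged gains, any slower decay rate, and is smooth off the diagonal.
\end{remark}

The next result shows that the Osgood condition is not an artifact of the proof. As in~\cite[Sec.~8]{LSW96}, the obstruction is that continuity links pieces of trajectories that no single trajectory can join.

\begin{theorem}\label{thm:sharp}
Let $\kappa$ be a concave modulus that is not Osgood. There exists a forward complete system
\[
\dot x=f(x,d)=f_0(x)+f_1d,\qquad y=Cx,\qquad x\in\R^3,\ d\in\R,
\]
with locally Lipschitz $f_0$, $f_0(0)=0$, and constant $f_1,C$, that is i-iIOSS, has no i-iIOSS Lyapunov function, and satisfies
\begin{equation}\label{eq:sharpmod}
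|f(x,d)-f(x',d')|\le\kappa(|(x,d)-(x',d')|)\qquad\text{whenever }|(x,d)-(x',d')|\le1.
\end{equation}
\end{theorem}

\begin{proof}
\textit{Part I (The system):} Define
\[
T_0:=\int_0^1\frac{dq}{\kappa(\operatorname{dist}(q,\mathbb Z))}<\infty,\qquad k:=\frac1{4T_0},\qquad g(p,q):=\max\{0,\kappa(\operatorname{dist}(q,\mathbb Z))-e^{-|p|}\}.
\]
With $x=(p,q,v)$ and $\operatorname{sat}$ denoting the projection onto $[-1,1]$, consider
\[
\dot p=d,\qquad\dot q=g(p,q),\qquad\dot v=-kv+g(p,q)\operatorname{sat}(v),\qquad y=(p,q).
\]
By concavity, $\kappa$ is subadditive, locally Lipschitz on $(0,\infty)$, and satisfies $\kappa(s)\ge\kappa(1)s$ on $[0,1]$. The function $g$ is bounded, has the modulus $\omega(s):=s+\kappa(s)$, and vanishes in a neighborhood of $\R\times\mathbb Z$. In particular, it is locally Lipschitz, and the system is forward complete. Inequality~\eqref{eq:sharpmod} holds up to a constant factor. Dividing $f$ by this factor only rescales time, so we may work with the system as written.

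\textit{Part II (i-iIOSS):} Consider a pair of trajectories. The component $q_1$ is non-decreasing and cannot cross an integer, so $\int_0^\infty g(p_1,q_1)dt\le1$. The quantity $m:=|p_\Delta|+|q_\Delta|+|v_\Delta|$ satisfies, almost everywhere,
\[
\dot m\le(g(p_1,q_1)-k)|v_\Delta|+2\omega(|y_\Delta|)\le(g(p_1,q_1)-k)m+2k|y_\Delta|+2\omega(|y_\Delta|).
\]
Gronwall's inequality gives~\eqref{eq:iioss} with $\lambda=e^{-k}$, $\alpha(s)=s$, $\alpha_x(s)=\sqrt3\,es$, and $\alpha_y(s)=2e(ks+\omega(s))$.

\textit{Part III (Nonexistence):} Suppose that $U$ is an i-iIOSS Lyapunov function, and let $Q(q,v):=U((0,q,v),(0,q,0))$. Fix $j\in\mathbb Z$, $\bar v\in(0,1/e]$, and $\delta\in(0,1/2)$. Start from $(0,j+\delta,\bar v)$ and $(0,j+\delta,0)$, and choose $d$ as follows. Within time $\delta$, move $p$ to a value with $e^{-|p|}\le\kappa(\delta)/2$. Hold it there until $q\ge j+1-\delta$, and then return it to $0$ within time $\delta$.

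While $p$ is held, $\dot q\ge\kappa(\operatorname{dist}(q,\mathbb Z))/2$. The total duration is thus $t_\delta\le2T_0+2\delta$, and $q(t_\delta)\in[j+1-\delta,j+1)$. Along the second trajectory, $v\equiv0$. Along the first, the saturation is inactive and $v(t)=\bar v\exp(q(t)-q(0)-kt)\le1$, whence
\[
e^{1/2-2\delta-2k\delta}\,\bar v\le v(t_\delta)\le e\bar v.
\]
The two outputs coincide, so~\eqref{eq:lyap2} gives $Q(q(t_\delta),v(t_\delta))\le Q(j+\delta,\bar v)$. Letting $\delta\to0$ along a subsequence and using continuity of $U$, we obtain
\[
Q(j+1,v^+)\le Q(j,\bar v)\qquad\text{for some }v^+\ge\sqrt e\,\bar v.
\]
Iterating until the second argument exceeds $1/e$ yields $\alpha_1(1/e)\le\alpha_2(\bar v)$. This is impossible for small $\bar v$.
\end{proof}

\begin{remark}
Fix a concave modulus $\kappa$ and consider all forward complete systems with output $y=Cx$ that satisfy~\eqref{eq:sharpmod}. By Theorems~\ref{thm:main} and~\ref{thm:sharp}, the converse theorem holds on this class if and only if $\kappa$ is Osgood, whether one asks for continuous or for smooth functions. (Individual systems may of course have a Lyapunov function without an Osgood modulus.) In Theorem~\ref{thm:sharp}, $f$ is moreover Lipschitz in $x$ on compact sets, uniformly in $d$. Hence, the reachable sets in Assumption~\ref{ass:main} cannot be replaced by compact sets.
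\end{remark}

\section{Nonlinear detectability in the $L^\infty$ sense}
\label{sec:detect}

We now ask when the integral estimate in Theorem~\ref{thm:main} can be weakened to the notion from~\cite{SW97}.

\begin{definition}[i-IOSS]
System~\eqref{eq:sys} is i-IOSS if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\Kinf$, every pair of trajectories obeys
\begin{equation}\label{eq:ioss}
|x_\Delta(t)|\le\beta(|\chi_\Delta|,t)+\gamma(\|u_\Delta\|_{0:t})+\gamma(\|y_\Delta\|_{0:t}),\qquad t>0.
\end{equation}
\end{definition}

\begin{assumption}\label{ass:glob}
There exist an Osgood modulus $\kappa_1$ with $\int_1^\infty ds/\kappa_1(s)=\infty$ and a modulus $\kappa_2$ such that, for all arguments,
\begin{align*}
|f(x,u,d)-f(x',u',d)|&\le\kappa_1(|x-x'|)+\kappa_2(|u-u'|),\\
|h(x,u,d)-h(x',u',d)|&\le\kappa_2(|x-x'|)+\kappa_2(|u-u'|).
\end{align*}
\end{assumption}

This assumption follows from those of~\cite{SM23} and implies Assumption~\ref{ass:main}.

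\begin{theorem}\label{thm:ioss}
Let Assumption~\ref{ass:glob} hold, and suppose that (A) $f$ is bounded or (B) $h(x,u,d)=Cx+h_0(u,d)$ with a constant matrix $C$. Then i-IOSS, i-iIOSS, and the existence of an i-iIOSS Lyapunov function of class $C^\infty$ are equivalent.
\end{theorem}

Case (A) includes all systems with compact $\X,\mathcal U,\mathcal D$, Lipschitz $f$, and continuous $h$.

\begin{proof}
The last two properties are equivalent by Theorem~\ref{thm:main}. Estimating the gains in~\eqref{eq:iioss} by their essential suprema shows that they imply i-IOSS.

Conversely, let~\eqref{eq:ioss} hold. Enlarging $\beta$, we may assume that $\beta_0(s):=\beta(s,0)\ge s$. In Appendix~\ref{app:B}, we show that short pulses in $u_\Delta$ and $y_\Delta$ can be ignored in the following sense.

\begin{claim}\label{cl:pulse}
There exists $\rho\in\Kinf$ such that for all $\ell,T>0$ there is $m>0$ with the following property. If $|\chi_\Delta|\le2\ell$, $t\le T$, and
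\begin{equation}\label{eq:small}
\int_{\mathcal E}\big(1+\kappa_2(|u_\Delta|)\big)d\tau\le m,\qquad\text{where }\ \mathcal E:=\{\tau\in[0,t]:|u_\Delta(\tau)|+|y_\Delta(\tau)|>\rho(\ell)\},
\end{equation}
then $|x_\Delta(t)|\le\beta(|\chi_\Delta|,t)+\ell/2$.
\end{claim}

For $k\in\mathbb Z$, choose $T_k\ge1$ with $\beta(2^{k+1},T_k)<2^{k-1}$, and let $m_k$ be given by Claim~\ref{cl:pulse} for $(\ell,T)=(2^k,T_k)$. Write $T_{j,k}:=T_j+\dots+T_k$. Choose $\sigma,\alpha_x\in\Kinf$ growing so fast that the positive numbers
\[
M_k:=\min\big\{\sigma(\rho(2^k))\,m_k,\ \alpha_x(\beta_0^{-1}(2^{k-1}))\big\},\qquad k\in\mathbb Z,
\]
satisfy $M_k\ge2^ke^{T_{0,k}}$ for $k\ge0$. Then $A_j:=\inf_{k\ge j}M_ke^{-T_{j,k}}$ is positive for every $j\in\mathbb Z$, and $A_j\ge2^j$ for $j\ge0$. Hence, there exists $\alpha\in\Kinf$ with $\alpha(2^{j+1})\le A_j$ for all $j$. Let $\bar\sigma:=\sigma\cdot(1+\kappa_2)\in\Kinf$. We show that $|x_\Delta(t)|\ge2^j$ implies
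\begin{equation}\label{eq:goal}
e^{-t}\alpha_x(|\chi_\Delta|)+\int_0^te^{-(t-\tau)}\bar\sigma(|u_\Delta|+|y_\Delta|)\,d\tau\ge A_j.
\end{equation}
This gives~\eqref{eq:iioss} with $\lambda=1/e$ and $\alpha_u(s)=\alpha_y(s)=\bar\sigma(2s)$.

Suppose that~\eqref{eq:goal} fails. Set $t_j:=t$ and $t_{k+1}:=t_k-T_k$ for $k\ge j$. If $t_k\ge0$, the integral of $\bar\sigma(|u_\Delta|+|y_\Delta|)$ over $[\max\{t_{k+1},0\},t_k]$ is less than $A_je^{T_{j,k}}\le M_k$. Thus,~\eqref{eq:small} holds on this window with $\ell=2^k$ and $m=m_k$.

If $|x_\Delta(t_k)|\ge2^k$ and $t_{k+1}\ge0$, then $|x_\Delta(t_{k+1})|>2^{k+1}$, since otherwise Claim~\ref{cl:pulse} would give $|x_\Delta(t_k)|<2^k$. By induction, $|x_\Delta(t_k)|\ge2^k$ for the index $k$ with $t_{k+1}<0\le t_k$. Now either $|\chi_\Delta|>2^{k+1}$, or Claim~\ref{cl:pulse} applies on $[0,t_k]$. In both cases, $\beta_0(|\chi_\Delta|)\ge2^{k-1}$. Since $t<T_{j,k}$, we get $e^{-t}\alpha_x(|\chi_\Delta|)\ge M_ke^{-T_{j,k}}\ge A_j$, a contradiction.
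\end{proof}

The alternative (A) or (B) cannot simply be omitted.

\begin{proposition}
There exists a system with linear dynamics, no inputs, and a globally Lipschitz output map that is i-IOSS but not i-iIOSS.
\end{proposition}

\begin{proof}
On $\R^3$, consider
\[
\dot p=q,\qquad\dot q=-p,\qquad\dot v=0,\qquad y=\big(p,\ q,\ \operatorname{sign}(v)\max\{0,|v|-|p|\}\big).
\]
For every pair of trajectories, $|x_\Delta|$ is constant, and $p_1$ has a zero in $[0,\pi]$. At that instant, the third outputs differ from $v_1$ and $v_2$ by $0$ and by at most $|p_\Delta|$, respectively. Hence, $|v_\Delta|\le2|y_\Delta|$ and $|x_\Delta|\le3|y_\Delta|$ there. Since $y_\Delta$ is continuous, we obtain $|x_\Delta(t)|\le e^{\pi-t}|\chi_\Delta|+3\|y_\Delta\|_{0:t}$ for all $t>0$.

On the other hand, $\chi_1=(0,N,1)$ and $\chi_2=(0,N,0)$ with $N>0$ give $|x_\Delta|\equiv1$ and $|y_\Delta(\tau)|=\max\{0,1-N|\sin\tau|\}$. If~\eqref{eq:iioss} held, dominated convergence as $N\to\infty$ would yield $\alpha(1)\le\lambda^t\alpha_x(1)$ for every $t$, which is false.
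\end{proof}

\appendices

\section{Proof of Claim~\ref{cl:block}}
\label{app:A}

We first exhaust $\Z$ by sets on which all estimates are uniform. Define
\[
E(\zeta):=\inf\Big\{|z(0)|+\int_0^t\big(1+L_0(z(\tau),w(\tau))\big)d\tau\Big\},\qquad\Z_R:=\{\zeta\in\Z:E(\zeta)<R\},
\]
where the infimum runs over all $t\ge0$ and all trajectories with $z(t)=\zeta$. Taking $t=0$ and concatenating trajectories, respectively, we find
\begin{equation}\label{eq:E}
E(z)\le|z|,\qquad E(z(t))\le E(z(0))+\int_0^t(1+L_0)\,d\tau.
\end{equation}
Moreover, $\Z_R\subseteq\mathcal R(R)^2$, and~\eqref{eq:star} gives $a\le\alpha_x(2R)+R$ on $\Z_R$. Hence, $|x_1-x_2|$ is bounded on $\Z_R$, although $\Z_R$ itself may be unbounded.

We need three lemmas, all in the setting of Theorem~\ref{thm:main}. The first compares supply rates at nearby points.

\begin{lemma}\label{lem:supply}
For all $R,\eta,\theta_0>0$, there exists $\rho>0$ such that
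\[
1+L_\theta(z,w)\le(1+\eta)\big(1+L_{\theta'}(z',w)\big)
\]
for all $\zeta\in\mathcal R(R)^2$, $z,z'\in\Z\cap B(\zeta,\rho)$, all $w$, and all $\theta,\theta'\in[0,1]$ with $\theta'\ge\theta+\theta_0$.
\end{lemma}

\begin{proof}
For $\rho\le r$, Assumption~\ref{ass:main} gives $H(z,w)\le H(z',w)+\mu$ with $\mu:=2\kappa_2(2\rho)$. If $\nu=0$, the assertion follows from uniform continuity of $\ln(1+\alpha_y)$. If $\nu>0$, put $\mu':=(1+\nu)\mu/(\theta_0\nu)$. For $H(z',w)\ge\mu'$, we have $(1+\theta\nu)H(z,w)\le(1+\theta'\nu)H(z',w)$. Otherwise, the output term of $L_\theta(z,w)$ is at most $\alpha_y((1+\nu)(\mu+\mu'))$, which is below $\eta$ for small $\rho$.
\end{proof}

The second lemma provides a storage function that is uniformly continuous near each $\Z_R$. Since $H$ may be unbounded and $\alpha_y$ may grow arbitrarily fast, we obtain this property by averaging over $\theta$.

\begin{lemma}\label{lem:V}
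For all $\epsilon\in(0,1)$ and $\delta>0$, there exists $V:\Z\to\R_{\ge0}$ such that
\begin{equation}\label{eq:V}
(1-\epsilon)a-\delta\le V\le b,\qquad e^{ct}V(z(t))\le V(z(0))+\int_0^te^{c\tau}L_{1/2}\,d\tau
\end{equation}
along all trajectories and, for each $R>0$,
\begin{equation}\label{eq:uc}
\sup\{|V(z)-V(z')|:\ \zeta\in\Z_R,\ z,z'\in\Z\cap B(\zeta,\rho)\}\to0\qquad\text{as }\rho\to0.
\end{equation}
\end{lemma}

\begin{proof}
For the trajectory starting at $z$ with input signal $w$, let
\[
I_\theta(z,t,w):=\int_0^te^{c\tau}L_\theta\,d\tau\in[0,\infty],\qquad J_\theta(z,t,w):=e^{ct}\big((1-\epsilon)a(z(t))-\delta\big)-I_\theta(z,t,w),
\]
and set $S_\theta(z):=\max\{0,\sup_{t\ge0,w}J_\theta(z,t,w)\}$. By~\eqref{eq:star},
\begin{equation}\label{eq:J}
J_\theta(z,t,w)\le b(z)-\delta e^{ct}-\epsilon I_\theta(z,t,w).
\end{equation}
Together with the choice $t=0$, this gives $(1-\epsilon)a-\delta\le S_\theta\le b$. If $I_\theta(z,t,w)<\infty$ and $\hat w$ is the concatenation of $w|_{[0,t]}$ with another signal $w'$, then
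\[
e^{ct}J_\theta(z(t),t',w')=J_\theta(z,t+t',\hat w)+I_\theta(z,t,w).
\]
Hence, $e^{ct}S_\theta(z(t))\le S_\theta(z)+I_\theta(z,t,w)$. Since $S_\theta$ is non-increasing in $\theta$, the function $V:=2\int_0^{1/2}S_\theta\,d\theta$ is well defined, and it satisfies~\eqref{eq:V}.

To prove~\eqref{eq:uc}, let $\bar b$ bound $b$ within distance $1$ of $\Z_R$. Fix $\eta\in(0,1/2)$, and consider $\theta\in[0,1/2]$, $\zeta\in\Z_R$, and $z,z'\in\Z\cap B(\zeta,\rho)$ with $\rho\le1$. If $J_{\theta+\eta}(z',t,w)>0$, then~\eqref{eq:J} and~\eqref{eq:star} give
\begin{equation}\label{eq:apriori}
t\le T:=c^{-1}\ln(1+\bar b/\delta),\qquad I_{\theta+\eta}(z',t,w)\le\bar b/\epsilon,\qquad a(z'(t))\le\bar b+\bar b/\epsilon.
\end{equation}
Below, $o(1)$ refers to $\rho\to0$ and is uniform in $\theta,\zeta,z,z',t,w$. The trajectory from $\zeta$ with input $w$ stays in $\mathcal R(R+T)^2$ on $[0,T]$. Use Assumption~\ref{ass:main} for $R+T$, and apply Bihari's inequality up to the first time at which the distance from this trajectory reaches $r$. This shows that the trajectories from $z$ and $z'$ with input $w$ stay within $o(1)$ of it on $[0,T]$.

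By Lemma~\ref{lem:supply} and~\eqref{eq:apriori},
\[
I_\theta(z,t,w)\le I_{\theta+\eta}(z',t,w)+o(1)\,(Te^{cT}+\bar b/\epsilon).
\]
By~\eqref{eq:apriori} and uniform continuity of $\alpha$ on compact sets, $a(z(t))\ge a(z'(t))-o(1)$. For small $\rho$, we therefore have $S_{\theta+\eta}(z')\le S_\theta(z)+\eta$ for all $\theta\in[0,1/2]$. Integration yields
\[
V(z')\le2\eta\bar b+2\int_0^{1/2}S_{\theta+\eta}(z')\,d\theta\le V(z)+(1+2\bar b)\eta.
\]
As $\eta$ is arbitrary and the roles of $z,z'$ are symmetric,~\eqref{eq:uc} follows.
\end{proof}

The third lemma smooths a function near one set $\Z_R$, with an error that does not depend on the size of $F$.

\begin{lemma}\label{lem:smooth}
Let $R,M,\eta>0$ and $0<\rho\le r/2$, with $r$ from Assumption~\ref{ass:main} for this $R$. For every $G:\Z\to\R_{\ge0}$, there exists $\tilde G\in C^\infty(\R^{2n})$ with the following properties at each $z\in\Z$ with $G(z)\le M$.
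\begin{enumerate}
\item[(i)] $\inf_{\Z\cap B(z,\rho)}G\le\tilde G(z)\le G(z)+\eta$.
\item[(ii)] Suppose that $B(z,\rho)$ meets $\Z_R$. Let an input value $w$ and $K\in\R$ be such that $G(z'(t))-G(z'(0))\le Kt+o(t)$ as $t\downarrow0$, uniformly over the trajectories $z'$ with constant input $w$ that stay in $B(z,\rho)$ on $[0,t]$. Then $\nabla\tilde G(z)\cdot F(z,w)\le K+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa:=2\kappa_1$. By the Osgood condition, there exists $\mu\in(0,\rho/4)$ such that
\[
P(s):=\eta\int_0^s\frac{ds'}{\kappa(s'+2\mu)}
\]
satisfies $P(\rho/2)>M+\eta+1$. The function $P$ is increasing, concave, and Lipschitz. Choose $\mu'\in(0,\mu]$ with $P(\mu')\le\eta$. Define the Lipschitz function
\[
G^\flat(p):=\inf_{z'\in\Z}\{G(z')+P(|p-z'|)\},\qquad p\in\R^{2n},
\]
and let $\tilde G$ be its convolution with a smooth probability density supported in $B(0,\mu')$.

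Let $p\in B(z,\mu')$. Then $G^\flat(p)\le G(z)+\eta\le M+\eta$. Every $z'$ that realizes the infimum up to an error of at most $1$ therefore satisfies $|p-z'|<\rho/2$, and so $|z-z'|<3\rho/4$. This proves~(i).

For (ii), put $v:=F(z,w)$. Since $B(z,\rho)\subseteq B(\zeta,r)$ for some $\zeta\in\Z_R$, we have $|F(z',w)-v|\le\kappa(|z'-z|)$ on $\Z\cap B(z,\rho)$. Let $0<t\le\min\{1,\mu/(|v|+\kappa(\rho))\}$. Choose $z'(0)$ realizing $G^\flat(p)$ up to $t^2$, and set $s:=|p-z'(0)|$. Under the constant input $w$, the trajectory $z'$ moves by at most $\mu$ on $[0,t]$ and stays in $B(z,s+2\mu)\subseteq B(z,\rho)$. Consequently,
\[
|p+tv-z'(t)|\le s+t\kappa(s+2\mu).
\]
By concavity, $P(|p+tv-z'(t)|)\le P(s)+tP'(s)\kappa(s+2\mu)=P(s)+\eta t$. Using $z'(t)$ as a candidate in the infimum, we conclude that
\[
G^\flat(p+tv)-G^\flat(p)\le(K+\eta)t+t^2+o(t),
\]
uniformly in $p\in B(z,\mu')$. Averaging over $p$, dividing by $t$, and letting $t\downarrow0$ proves~(ii).
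\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:block}]
Take $V$ from Lemma~\ref{lem:V}. Fix $\eta\in(0,1)$ such that $\bar\eta:=(c+11)\eta\le\min\{c\delta,\delta,\epsilon\}$.

\textit{Part I (Ordered approximations and cutoffs).} For $j\ge1$, let $\eta_j:=3^{-j}\eta$. Choose $\rho_j>0$ admissible in Lemma~\ref{lem:smooth} for $R=j+3$ and so small that
\begin{equation}\label{eq:rho}
|V(z')-V(z)|\le\eta_j,\qquad1+L_{1/2}(z',w)\le(1+\eta)(1+L_1(z,w))
\end{equation}
for all $\zeta\in\Z_{j+3}$, $z,z'\in\Z\cap B(\zeta,2\rho_j)$, and all $w$. This is possible by Lemmas~\ref{lem:supply} and~\ref{lem:V}. Let
\[
\mathcal N_j:=\{z\in\Z:B(z,\rho_j)\cap\Z_{j+3}\ne\emptyset\}.
\]
The function $V$ is bounded on $\mathcal N_j$. Apply Lemma~\ref{lem:smooth} to $G=V$, with $M$ such a bound and with tolerance $\eta_j$. By~\eqref{eq:V} and~\eqref{eq:rho}, at $z\in\mathcal N_j$ we may take $K=-c(V-\eta_j)+L_1+\eta(1+L_1)$. Thus, $V_j:=\tilde G-2\eta_j$ satisfies
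\begin{equation}\label{eq:Vj}
V-3\eta_j\le V_j\le V-\eta_j,\qquad\nabla V_j\cdot F\le-cV+L_1+(c+2)\eta(1+L_1)\qquad\text{on }\mathcal N_j.
\end{equation}

Next, apply Lemma~\ref{lem:smooth} to $G=\min\{E,j+3\}$, with $M=j+3$ and tolerance $1$, and call the result $E_j$. By (i) and~\eqref{eq:E}, $E_j(z)\le|z|+1$ on $\Z$, hence on its closure $\overline\Z$, and $E_j\ge j+3$ on $\Z\setminus\mathcal N_j$. By~\eqref{eq:E} and~\eqref{eq:rho}, (ii) applies with $K=2(1+L_1)$, so $\nabla E_j\cdot F\le3(1+L_1)$ on $\mathcal N_j$.

Let $\vartheta$ be smooth with $\vartheta=1$ on $(-\infty,1]$, $\vartheta=0$ on $[2,\infty)$, and $-2\le\vartheta'\le0$. Then $\psi_j:=\vartheta(E_j-j)$ vanishes near each point of $\Z\setminus\mathcal N_j$, equals $1$ near each $z\in\overline\Z$ with $|z|<j$, and satisfies
\begin{equation}\label{eq:psi}
-\nabla\psi_j\cdot F\le6(1+L_1)\qquad\text{on }\Z.
\end{equation}

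\textit{Part II (Gluing).} The sum
\[
W:=\sum_{j\ge1}V_j\psi_j\prod_{i<j}(1-\psi_i)
\]
is locally finite on an open neighborhood of $\overline\Z$. After multiplication by a smooth function that is supported in this neighborhood and equals $1$ near $\overline\Z$, we may regard $W$ as an element of $C^\infty(\R^{2n})$.

Fix $z\in\Z$ and an integer $N>|z|$. Near $z$, we have $W=W_1$, where $W_N:=V_N$ and $W_j:=\psi_jV_j+(1-\psi_j)W_{j+1}$ for $j<N$. We show by downward induction that, at $z$,
\begin{equation}\label{eq:Wj}
V-3\eta_j\le W_j\le V,\qquad\nabla W_j\cdot F\le-cV+L_1+\big((c+2)\eta+27\eta_j\big)(1+L_1).
\end{equation}
For $j=N$, this follows from~\eqref{eq:Vj}, because $z\in\mathcal N_N$. Let~\eqref{eq:Wj} hold for $j+1$. If $z\notin\mathcal N_j$, then $W_j=W_{j+1}$ near $z$, and~\eqref{eq:Wj} is inherited. If $z\in\mathcal N_j$, the bounds on $W_j$ hold by convexity. Moreover,~\eqref{eq:Vj} and $3\eta_{j+1}=\eta_j$ give $0\le W_{j+1}-V_j\le3\eta_j$. In
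\begin{equation}\label{eq:glue}
\nabla W_j\cdot F=\psi_j\nabla V_j\cdot F+(1-\psi_j)\nabla W_{j+1}\cdot F+(W_{j+1}-V_j)(-\nabla\psi_j\cdot F),
\end{equation}
the last term is thus at most $18\eta_j(1+L_1)$ by~\eqref{eq:psi}. Since $27\eta_{j+1}+18\eta_j=27\eta_j$, the induction is complete. For $j=1$, we obtain on $\Z$
\[
V-\eta\le W\le V,\qquad\nabla W\cdot F\le-cW+\bar\eta+(1+\bar\eta)L_1.
\]

\textit{Part III (Removing the error).} Let $\varphi$ be smooth and convex with $\varphi=0$ on $(-\infty,\delta]$ and $\varphi'=1$ on $[2\delta,\infty)$. Then
\[
0\le\varphi'\le1,\qquad\max\{0,v-2\delta\}\le\varphi(v)\le\max\{0,v\},\qquad\varphi(v)\le\varphi'(v)(v-\delta).
\]
Define $U:=\varphi(W)/(1+\bar\eta)\ge0$. Because $\bar\eta\le c\delta$,
\[
\nabla U\cdot F\le-\frac{c\,\varphi'(W)(W-\delta)}{1+\bar\eta}+L_1\le-cU+L_1.
\]
Finally, $U\le V\le b$ and $U\ge(1-\epsilon)\varphi(W)\ge(1-2\epsilon)a-4\delta$ on $\Z$. Starting from $(\epsilon/2,\delta/4)$ instead of $(\epsilon,\delta)$ gives~\eqref{eq:block}.
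\end{proof}

\begin{remark}\label{rem:glue}
With an arbitrary partition of unity, the last term in~\eqref{eq:glue} cannot be controlled: the supply rate does not penalize large $d$ or large $u_1=u_2$, so $F$ may be unbounded while $L_1$ stays bounded. Cutoffs built from $E$ satisfy the one-sided bound~\eqref{eq:psi}, and one side suffices because the $V_j$ are ordered. A related use of ordered approximations, combined with smooth maxima, appears in the approximation of convex functions~\cite{Az13}.
\end{remark}

\section{Proof of Claim~\ref{cl:pulse}}
\label{app:B}

We alter the inputs on the small set $\mathcal E$ and apply~\eqref{eq:ioss} to the altered pair. A similar device relates ISS to integral ISS in~\cite{HM19}. Here, the alteration must also remove the pulses of the output difference.

\begin{proof}[Proof of Claim~\ref{cl:pulse}]
Let $\rho\in\Kinf$ be the inverse of $s\mapsto8\gamma(2s+\kappa_2(s))$. Fix $\ell,T$, write $\bar\rho:=\rho(\ell)$, and let $m\le1$. Below, $o(1)$ refers to $m\to0$ and is uniform over all pairs and times admitted in the claim. By Assumption~\ref{ass:glob} and~\eqref{eq:small},
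\[
|x_\Delta(\tau)|\le2\ell+T\kappa_2(\bar\rho)+1+\int_0^\tau\kappa_1(|x_\Delta(s)|)\,ds.
\]
Bihari's inequality bounds $|x_\Delta|$ on $[0,t]$ by some $K=K(\ell,T)$, and hence
\begin{equation}\label{eq:slow}
|x_\Delta(\tau)-x_\Delta(\tau')|\le(\kappa_1(K)+\kappa_2(\bar\rho))|\tau-\tau'|+m,\qquad\tau,\tau'\in[0,t].
\end{equation}
If $t\le m$, this gives $|x_\Delta(t)|\le\beta(|\chi_\Delta|,0)+o(1)=\beta(|\chi_\Delta|,t)+o(1)$, which suffices.

If $t>m$, partition $[0,t]$ into finitely many intervals with lengths in $(m,2m]$. Since $\mathcal E$ has measure at most $m$, we can select a point outside $\mathcal E$ in each interval. For $\tau\in\mathcal E$, let $\tau'$ be the selected point of its interval, and let $\tau':=\tau$ otherwise. We define a second pair of trajectories, marked by a tilde, with the same initial states.

\textit{Case (A).} Use the input $\tilde w(\tau):=w(\tau')$. Then
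\[
|\tilde x_i(\tau)-x_i(\tau)|\le2m\sup|f|+\int_0^\tau\kappa_1(|\tilde x_i-x_i|)\,ds,
\]
so $\tilde x_i=x_i+o(1)$ by Bihari's inequality. As $f$ is bounded, also $\tilde x_i(\tau)=x_i(\tau')+o(1)$. Thus, $|\tilde y_\Delta(\tau)|\le|y_\Delta(\tau')|+o(1)\le\bar\rho+o(1)$.

\textit{Case (B).} Replace $u_2$ by $u_1$ on $\mathcal E$ and leave everything else unchanged. Then $\tilde x_1=x_1$ and
\[
|\tilde x_2(\tau)-x_2(\tau)|\le m+\int_0^\tau\kappa_1(|\tilde x_2-x_2|)\,ds,
\]
so again $\tilde x_i=x_i+o(1)$. Outside $\mathcal E$, we have $|\tilde y_\Delta|\le\bar\rho+o(1)$. On $\mathcal E$,~\eqref{eq:slow} gives $\tilde y_\Delta(\tau)=C\tilde x_\Delta(\tau)=Cx_\Delta(\tau')+o(1)$, where
\[
|Cx_\Delta(\tau')|\le|y_\Delta(\tau')|+\kappa_2(|u_\Delta(\tau')|)\le\bar\rho+\kappa_2(\bar\rho).
\]

In both cases, $\|\tilde u_\Delta\|_{0:t}\le\bar\rho$ and, for small $m$, $\|\tilde y_\Delta\|_{0:t}\le2\bar\rho+\kappa_2(\bar\rho)$. By~\eqref{eq:ioss} and the choice of $\rho$,
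\[
|x_\Delta(t)|\le|\tilde x_\Delta(t)|+o(1)\le\beta(|\chi_\Delta|,t)+\ell/4+o(1),
\]
and the claim follows by taking $m$ small enough.
\end{proof}

\end{document}
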